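# Resampling Order and the Ensemble Size Needed for Accuracy of Optimal Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal particle filter (OPF) and its Gaussianized version (GOPF) differ only in the order of resampling and propagation. Kelly and Stuart proved that both are accurate at every fixed ensemble size $N$ when the underlying 3DVAR map is a global contraction. We ask whether extra particles can make up for the failure of this hypothesis, and find that the answer depends on the order. We consider bounded Lipschitz dynamics, linear observations, Gaussian noise of size $\gamma$ and multinomial resampling at every step, and let time tend to infinity before $\gamma\to0$.

Under a local contraction condition, and with enough covariance inflation, the GOPF is accurate once $N$ exceeds an explicit constant. For the OPF, with non-degenerate signal noise and a Freidlin–Wentzell finiteness condition, the stationary large deviation rate function is the same for every fixed $N$ as for one particle. For each $N_*\ge2$ we construct a smooth, partially observed, well-specified model in which the GOPF is accurate exactly when $N\ge N_*$, whereas the OPF needs $\exp(\Theta(\gamma^{-2}))$ particles to reach mean square error $O(\gamma^2)$. In the same model, for fixed $N\ge2$, the GOPF takes exponentially longer than the OPF to forget its initial condition.

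## 1 Introduction

### 1.1 Background and Literature Review

A particle filter estimates the state of a partially observed system by propagating $N$ candidate states and discarding those that explain the data poorly. It converges to the Bayesian filter as $N\to\infty$. In large applications $N$ is small, and the more pressing question is whether the ensemble stays near the true signal.

For conditionally Gaussian models the optimal proposal [6] is available in closed form, and it can be used in two orders. The optimal particle filter (OPF) propagates and then resamples. The fully adapted auxiliary filter of Pitt and Shephard [17], called the Gaussianized optimal particle filter (GOPF) in [13], resamples and then propagates. The weights are given by the same formula, so one-step analyses of weight degeneracy such as [18] do not distinguish the two. Variants of this kind have mainly been compared through variances, either as $N\to\infty$ over a fixed time horizon [1, 7, 11] or conditionally on the previous ensemble [16].

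Kelly and Stuart [13] studied both filters over infinite time with $N$ fixed. Each particle moves as a noisy copy of the fixed-gain filter 3DVAR. They showed that if the 3DVAR map is a global contraction, then the mean square error is of the order of the noise variance. Under this hypothesis a single particle is already accurate, and their proof uses only that resampling cannot increase the largest error. They also proved conditional ergodicity, obtained a better bound on the rate for the GOPF, and suggested that the GOPF may really converge faster.

Later long-time theory has mostly fixed the model and taken $N$ large. Examples are forgetting in $O(\log N)$ steps under strong mixing [12] and error bounds along whole trajectories [5]. At fixed $N$ it is known that large errors eventually occur [10], and that particle approximations can diverge under unstable linear dynamics [2]. These results do not address the order of resampling.

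The work closest to ours in method concerns genetic algorithms. Cerf [3, 4] used Freidlin–Wentzell theory [9] to show that mutation–selection algorithms concentrate on global optima above a critical population size. His mechanism is that one individual can lead the population to a better state, whereas all must err together to lose it.

### 1.2 Our Contributions

Without global contraction, 3DVAR may have spurious attractors, on which it settles far from the signal. We ask the following question, which to our knowledge is new: *can resampling among a fixed number of particles restore the accuracy that 3DVAR lacks?* Our results are as follows.

1. Suppose that 3DVAR contracts errors, and keeps the misfit small, wherever the predicted observation is already nearly correct. If the filter's covariances are sufficiently inflated, then the GOPF is accurate for all $N$ above an explicit constant (Theorem 3.2).
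2. Suppose that the signal noise is non-degenerate and the noise-free dynamics satisfy a finiteness condition. Then the stationary large deviations of the OPF do not depend on $N$ (Theorem 4.2).
3. Under the local condition of item 1 and some non-degeneracy, a spurious attractor that is cheaper to enter by one kick than to leave defeats the OPF for all $N\le e^{\kappa/\gamma^2}$, for some $\kappa>0$ (Theorem 4.5). For fully observed deterministic signals, including chaotic ones, this can happen together with item 1 (Corollary 4.6).
4. The separation also occurs without inflation or misspecification. In an explicit planar model the GOPF has any prescribed critical ensemble size $N_*\ge2$, while the OPF needs $\exp(\Theta(\gamma^{-2}))$ particles. In that model the GOPF is also exponentially slower to forget its initial condition, contrary to what the bounds in [13] suggest (Theorem 5.1).

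The first result adapts Cerf's mechanism to a continuous state space and a random, moving target. The negative results rest on the observation that this mechanism fails for the OPF. Its weights do not see the noise that has just been added, yet resampling copies that noise. One unlucky draw, attached to the winning particle, can therefore displace the entire ensemble. Population geneticists call the analogous effect hitch-hiking [15].

The transitions involved are exponentially rare in $\gamma^{-2}$. Our results concern the order of limits used in [13], and do not assert a difference over short runs.

### 1.3 Structure of Article and Notation

Section 2 defines the filters and collects elementary estimates. Section 3 treats the GOPF, Section 4 the OPF, and Section 5 the well-specified model.

The state space is $\mathcal X=\mathbb R^d$, with Euclidean norm $|\cdot|$. We write $|x|_A=|A^{-1/2}x|$, taken to be $\infty$ off the range of $A$ when $A$ is singular. The letter $c$ denotes finite constants that may change from line to line and do not depend on $\gamma$, $N$ or time. A quantity is *exponentially small* if it is at most $e^{-\kappa/\gamma^2}$ for some $\kappa>0$ and all small $\gamma$.

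## 2 Optimal Particle Filters

### 2.1 Set-Up

**Assumption 2.1.** The map $\psi:\mathcal X\to\mathcal X$ is bounded and Lipschitz, and $H$ is linear. The signal and data satisfy
$$u_{k+1}=\psi(u_k)+\xi_k,\qquad y_{k+1}=Hu_{k+1}+\eta_k,$$
where $u_0$ is fixed and all $\xi_k\sim\mathcal N(0,\theta\gamma^2\Sigma_*)$ and $\eta_k\sim\mathcal N(0,\theta\gamma^2\Gamma_*)$ are independent. Here $\Sigma_*\ge0$, $\Gamma_*>0$ and $\theta>0$. The filters are built for the same equations with noise covariances $\gamma^2\Sigma>0$ and $\gamma^2\Gamma>0$.

This assumption is in force throughout. The model is *well-specified* if $\theta=1$, $\Sigma_*=\Sigma$ and $\Gamma_*=\Gamma$. Decreasing $\theta$ amounts to inflating both filter covariances by a common factor, which does not change the gain. Put
$$S=H\Sigma H^*+\Gamma,\quad K=\Sigma H^*S^{-1},\quad C=(I-KH)\Sigma,\quad F=(I-KH)\psi .$$

Given particles $v_k^{(1)},\dots,v_k^{(N)}$, draw parents $a_k(1),\dots,a_k(N)$ independently according to the weights
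$$w_k^{(m)}\propto\exp\Big(-\tfrac1{2\gamma^2}\big|y_{k+1}-H\psi(v_k^{(m)})\big|_S^2\Big).$$
Independently of everything else, draw i.i.d. $\zeta_k^{(m)}\sim\mathcal N(0,\gamma^2C)$. The two filters of [13] are
$$
\begin{aligned}
\text{OPF:}\qquad v_{k+1}^{(n)}&=F\big(v_k^{(a_k(n))}\big)+Ky_{k+1}+\zeta_k^{(a_k(n))},\\
\text{GOPF:}\qquad v_{k+1}^{(n)}&=F\big(v_k^{(a_k(n))}\big)+Ky_{k+1}+\zeta_k^{(n)} .
\end{aligned}
$$
They differ only in the last superscript. For $N=1$ both reduce to 3DVAR with added noise.

The initial particles are fixed arbitrarily. The *state* $X_k=(u_k,v_k^{(1)},\dots,v_k^{(N)})$ is a time-homogeneous Markov chain. Following [13], we call a filter with $N$ fixed *accurate* if
$$\limsup_{k\to\infty}\mathbb E\max_n|v_k^{(n)}-u_k|^2=O(\gamma^2)\qquad\text{as }\gamma\to0 .$$

### 2.2 Ancestral Lines as 3DVAR Paths

Let $\rho_k=H\xi_k+\eta_k$, so that $y_{k+1}=H\psi(u_k)+\rho_k$. Define the *pairs* $z_k^{(n)}=(u_k,v_k^{(n)})$, and set
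$$T(u,v)=\big(\psi(u),\ \psi(u)+F(v)-F(u)\big),\qquad \omega_k^{(m)}=\big(\xi_k,\ K\rho_k+\zeta_k^{(m)}\big).$$
For both filters,
$$z_{k+1}^{(n)}=T\big(z_k^{(a_k(n))}\big)+\omega_k^{(m)},\tag{2.1}$$
with $m=a_k(n)$ for the OPF and $m=n$ for the GOPF.

Write $\gamma^2Q$ for the covariance of $\omega_k^{(m)}$, and let $J(\omega)=\frac12|\omega|_Q^2$. A *path* is a sequence $z_0,\dots,z_t$ in $\mathcal X^2$ with $t\ge1$. Its $j$th step has *cost* $J(z_{j+1}-Tz_j)$. The *misfit* of a pair is the pseudometric
$$D(u,v)=|H\psi(v)-H\psi(u)|_S .$$

We call step $k$ *$\epsilon$-quiet* if $|\xi_k|$, $|\rho_k|$ and all $|\zeta_k^{(m)}|$ are at most $\epsilon$, and every chosen parent has misfit within $\epsilon$ of the smallest in the ensemble.

**Lemma 2.2.** *Fix $\epsilon\in(0,1)$.*

*(a) If $g\sim\mathcal N(0,\gamma^2A)$ with $A>0$, then for small $\gamma$ and all $x$,*
$$\mathbb P(|g-x|\le\epsilon)\ge\tfrac12e^{-|x|_A^2/2\gamma^2}.$$

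*(b) If $\mathcal I$ is a set of at most $M$ times, then*
$$\mathbb P\Big(\sum_{k\in\mathcal I}\max_mJ(\omega_k^{(m)})\ge b\Big)\le N^M\epsilon^{-dM}e^{-(1-\epsilon)b/\gamma^2}.$$

*(c) If $|\rho_k|_S\le\epsilon<h/2$, the particles whose misfit exceeds the smallest by $h$ or more have total weight at most $Ne^{-(h-2\epsilon)^2/2\gamma^2}$.*

*(d) There is $\kappa>0$ such that, for small $\gamma$, all $N$ and any current state, a step fails to be $\epsilon$-quiet with probability at most $N^2e^{-\kappa/\gamma^2}$.*

*Proof.* For (a), translate the density and symmetrize. Since $\cosh\ge1$, the probability is at least $e^{-|x|_A^2/2\gamma^2}\mathbb P(|g|\le\epsilon)$.

For (b), fix an index $m$ at each time. Then $2\gamma^{-2}\sum J$ is chi-squared with at most $2dM$ degrees of freedom. Apply the exponential Markov inequality and a union bound.

For (c), each $|y_{k+1}-H\psi(v_k^{(m)})|_S$ is within $\epsilon$ of the corresponding misfit. For a particle in question it therefore exceeds the value for the particle of smallest misfit by at least $h-2\epsilon$. The squares then differ by at least $(h-2\epsilon)^2$.

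Part (d) follows from Gaussian tail bounds, a union bound, and (c) with $(\epsilon/4,\epsilon)$ in place of $(\epsilon,h)$. ∎

## 3 Accuracy for the Gaussianized Filter

We require contraction only where the misfit is small.

**Assumption 3.1.** There are a Borel set $\Lambda\subset\mathcal X$, a norm $\|\cdot\|$ and constants $\delta,\kappa_0>0$ and $\alpha,\beta\in(0,1)$ such that:

(i) $\limsup_k\mathbb P(u_k\notin\Lambda)\le\kappa_0^{-1}e^{-\kappa_0/\theta\gamma^2}$ for all $\theta,\gamma>0$;

(ii) whenever $u\in\Lambda$ and $D(u,v)\le\delta$,
$$\|F(v)-F(u)\|\le\alpha\|v-u\|\qquad\text{and}\qquad D(T(u,v))\le\beta\delta .$$

Part (i) holds if $\Sigma_*=0$ and $\Lambda$ contains the orbit of $u_0$. It also holds if $\Lambda$ contains a neighbourhood of the closure of some $\psi^j(\mathcal X)$.

Choose $\ell\ge1$ with $D(u,v)\le\ell|u-v|_C$ for all $u,v$, and set
$$h=\tfrac12(1-\beta)\delta,\qquad R=\sup_{u,v}|F(u)-F(v)|_C,\qquad N_0=1+\big\lfloor(\ell R/h)^2\big\rfloor .$$

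**Theorem 3.2.** *Let Assumption 3.1 hold. There is $\theta_0>0$ such that for each $\theta\le\theta_0$ there is $c$ for which the GOPF satisfies*
$$\limsup_{k\to\infty}\mathbb E\max_n|v_k^{(n)}-u_k|^2\le c\gamma^2\log(2N)\qquad\text{for all }\gamma>0,\ N\ge N_0 .$$

*Proof.* Choose $\epsilon<\min(1,h/2)$ so small that $\lambda=(h-2\epsilon)^2/2\ell^2$ satisfies $N_0\lambda>R^2/2$. Define
$$\mathcal E_k=\Big\{\min_nD(z_k^{(n)})\le\delta-h\Big\},\qquad
\mathcal G_k=\big\{u_k\in\Lambda,\ |\rho_k|_S\le\epsilon,\ \ell|\xi_k|_C+\ell|K\rho_k|_C\le\epsilon\big\}.$$
Then $\limsup_k\mathbb P(\mathcal G_k^c)\le ce^{-\kappa_1/\theta\gamma^2}$, with $\kappa_1>0$ independent of $\theta$. Choose $\theta_0$ with $\kappa_1/\theta_0>R^2/2$.

In Steps A and B, $\gamma$ is small and we condition on $(X_k,\xi_k,\eta_k)$. The new GOPF particles are then independent.

*Step A: losing the signal takes many errors.* Suppose that $\mathcal E_k\cap\mathcal G_k$ holds. If particle $n$ has a parent of misfit at most $\delta$, and $\ell|\zeta_k^{(n)}|_C\le h-\epsilon$, then (2.1) gives
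$$D(z_{k+1}^{(n)})\le\beta\delta+h=\delta-h .$$
By Lemma 2.2(c) and a Gaussian tail bound, this fails for a given $n$ with probability at most $2Ne^{-\lambda/\gamma^2}$. Considering only the first $N_0$ particles, we see that $\mathcal E_{k+1}$ fails with probability at most $p=(2N)^{N_0}e^{-N_0\lambda/\gamma^2}$.

*Step B: finding it takes one success.* Suppose that $\mathcal G_k$ holds, and let $v$ be the parent of particle 1. If $\ell|F(v)-F(u_k)+\zeta_k^{(1)}|_C\le\epsilon$, then $D(z_{k+1}^{(1)})\le2\epsilon\le\delta-h$. By Lemma 2.2(a), $\mathcal E_{k+1}$ has probability at least $q=\frac12e^{-R^2/2\gamma^2}$, whatever the ensemble.

*Step C: the error.* Steps A and B give
$$\mathbb P(\mathcal E_{k+1}^c)\le(1-q)\mathbb P(\mathcal E_k^c)+p+\mathbb P(\mathcal G_k^c),$$
and hence $\limsup_k\mathbb P(\mathcal E_k^c)\le q^{-1}\big(p+ce^{-\kappa_1/\theta\gamma^2}\big)$.

Let $\mathcal B_k$ be the event that $u_k\notin\Lambda$ or some chosen parent has misfit above $\delta$. Its probability is at most $\mathbb P(\mathcal E_k^c)+\mathbb P(\mathcal G_k^c)+N^2e^{-\lambda/\gamma^2}$. So there is $\kappa>0$ such that $\limsup_k\mathbb P(\mathcal B_k)\le e^{-\kappa/\gamma^2}$ for small $\gamma$ and $N_0\le N\le e^{\kappa/\gamma^2}$.

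With $M_k=\max_n\|v_k^{(n)}-u_k\|$, equation (2.1) and the boundedness of $F$ give
$$M_{k+1}\le\alpha M_k+c\mathbf 1_{\mathcal B_k}+\max_n\|K\rho_k+\zeta_k^{(n)}-\xi_k\| .$$
The last term has $L^2$ norm at most $c\gamma\sqrt{\log(2N)}$. Minkowski's inequality and iteration prove the claim in this range of $(\gamma,N)$. Outside it, $\gamma^2\log(2N)$ is bounded below, and the claim follows from the boundedness of $F$. ∎

**Remark 3.3.** The global contraction assumed in [13] implies Assumption 3.1 with $\Lambda=\mathcal X$, $\beta=\frac12$ and any large $\delta$. Then $N_0=1$.

## 4 Limits to Accuracy for the Optimal Particle Filter

Step A above fails for the OPF, because siblings share their noise. We now show that the conclusion can fail too.

### 4.1 Fixed Ensemble Size

Let $V(z,z')$ be the infimum of the total cost of paths from $z$ to $z'$. It satisfies the triangle inequality. If an argument is a set, we take the infimum over that set.

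**Assumption 4.1.** We have $\Sigma_*>0$. There are disjoint non-empty compact sets $\Omega_1,\dots,\Omega_l\subset\mathcal X^2$ such that $V=0$ on each $\Omega_i\times\Omega_i$, and every orbit of $T$ has a limit point in $\bigcup_i\Omega_i$.

This is a form of the usual finiteness condition of [9, Chapter 6]; see [14] for discrete time. The sets exist, for example, if every orbit of $T$ converges to one of finitely many periodic orbits.

Let $V_{ij}=V(\Omega_i,\Omega_j)$. Let $W_i$ be the least sum of these weights along the edges of a spanning tree on $\{1,\dots,l\}$ directed towards $i$. Set
$$U(z)=\min_i\big(W_i+V(\Omega_i,z)\big)-\min_iW_i .$$
Neither $N$ nor the resampling weights enter this definition.

**Theorem 4.2.** *Let Assumption 4.1 hold and fix $N\ge1$. For the OPF, the law of $X_k$ converges to a unique invariant law $\Pi_\gamma$. For every open $O$ and Borel $B$ in $\mathcal X^2$,*
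$$\liminf_{\gamma\to0}\gamma^2\log\Pi_\gamma(\text{all pairs lie in }O)\ge-\inf_OU,$$
$$\limsup_{\gamma\to0}\gamma^2\log\Pi_\gamma(\text{some pair lies in }B)\le-\inf_BU .$$

The proof follows the scheme of [9]. The ensemble may remain split between several of the $\Omega_i$ for a long time, so we need to control long ancestral lines. The next lemma shows that their cost is carried by boundedly many steps.

**Lemma 4.3.** *Let Assumption 4.1 hold.*

*(a) $V$ is continuous, and $\inf_zV(z,z')\to\infty$ as $|z'|\to\infty$.*

*(b) For each open $g\supset\bigcup_i\Omega_i$ there are $t_1$ and $\nu>0$ such that every path with $z_1,\dots,z_{t_1}\notin g$ costs at least $\nu$.*

*(c) For all $\epsilon,A>0$ there is $M$ such that every path $z_0,\dots,z_t$ contains a set of at most $M$ steps with total cost at least $\min(V(z_0,z_t)-\epsilon,A)$.*

*Proof.* (a) Here $Q>0$, and $V(z,z')\le J(z'-Tz)$ is locally bounded. So the increments $z_{j+1}-Tz_j$ of nearly optimal paths are locally bounded. Moving the endpoints changes only the first and last of them, which gives continuity. The growth follows by considering the last step, since $T$ is bounded.

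(b) Otherwise there are such paths with lengths tending to infinity and costs tending to zero. Along a subsequence $z_1$ converges. The orbit of the limit avoids $g$, contrary to Assumption 4.1.

(c) Choose disjoint open sets $g_i\supset\Omega_i$ with $V\le\epsilon/l$ on $g_i\times g_i$, and let $g=\bigcup_ig_i$. When the path first visits $g$, say in $g_i$, delete the steps up to its last visit to $g_i$. Repeat at its next visit to $g$, and so on.

At most $l+1$ stretches remain, and their interior points lie outside $g$. By the triangle inequality their total cost is at least $V(z_0,z_t)-\epsilon$. Put $M_0=t_1\lceil A/\nu\rceil$. If some stretch has more than $M_0$ steps, its first $M_0$ steps cost at least $A$ by (b). Otherwise take all the remaining steps. Thus $M=(l+1)M_0$ suffices. ∎

*Proof of Theorem 4.2.* Let $P$ be the kernel of $X_k$. For $z\in\mathcal X^2$ let $\hat z$ be the *collapsed* state in which every pair equals $z$, and write $\hat B=\{\hat z:z\in B\}$.

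*Step A: collapse.* The OPF collapses whenever all particles choose the same parent. Given the state and the noise, this has probability
$$\sum_m(w_k^{(m)})^N\ge N^{1-N}.\tag{4.1}$$

For fixed $\gamma$, the weight $w_k^{(1)}$ is bounded below on $\{|\rho_k|\le1\}$. Also $(\rho_k,\omega_k^{(1)})$ is a non-degenerate Gaussian and $T$ is bounded. Hence, for Borel subsets $B$ of any fixed ball, $P(x,\hat B)$ is at least a positive multiple of the Lebesgue measure of $B$, uniformly in $x$. Doeblin's theorem gives the first assertion.

*Step B: transition estimates.* From a collapsed state the weights are equal. The ensemble then collapses again with probability $N^{1-N}$, independently of the noise, and moves as a single particle would. Follow a nearly optimal path using Lemma 2.2(a). By compactness, for $\epsilon>0$, $z'\in O$ and compact $\mathcal K$ there is $t_0$ such that, for small $\gamma$,
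$$\sum_{t=1}^{t_0}P^t(\hat z,\hat O)\ge e^{-(V(z,z')+\epsilon)/\gamma^2}\qquad\text{for all }z\in\mathcal K.\tag{4.2}$$

Conversely, suppose that the chain starts at $\hat z$ and some pair reaches $B$. Its ancestral line is a path from $z$ to $B$ whose increments are among the $\omega_k^{(m)}$. Apply Lemma 4.3(c), then Lemma 2.2(b) and a union bound over the polynomially many sets of $M$ times. For all $\epsilon,A>0$ and small $\gamma$, uniformly in $z$ and $B$, we obtain
$$\mathbb P_{\hat z}\big(z_k^{(n)}\in B\text{ for some }n\text{ and some }1\le k\le\gamma^{-4}\big)\le e^{-(\min(V(z,B),A)-\epsilon)/\gamma^2}.\tag{4.3}$$

*Step C: the masses of the sets $\Omega_i$.* Fix $\epsilon>0$ and $A>\max V_{ij}$. Choose disjoint bounded open sets $g_i\supset\Omega_i$ with $V\le\epsilon$ on $g_i\times g_i$, and let $g=\bigcup_ig_i$.

By (4.1), with probability bounded below as $\gamma\to0$, each of the next $t_1$ steps collapses the ensemble and has $\max_mJ(\omega^{(m)})<\nu/t_1$. Lemma 4.3(b) then forces a visit to $\hat g$. So for fixed large $t_2$ the kernel $\bar P=t_2^{-1}\sum_{t=1}^{t_2}P^t$ satisfies $\bar P(x,\hat g)\ge p_0>0$ for all $x$ and small $\gamma$.

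The $\bar P$-chain $\bar X_j$ is the original chain observed at random times, and it preserves $\Pi_\gamma$. Thus $\Pi_\gamma(\hat g)\ge p_0$. Its return time $\tau$ to $\hat g$ has geometric tails, so $\mathbb E_x[\tau;\tau>\gamma^{-3}]\le e^{-A/\gamma^2}$ for small $\gamma$.

The chain induced on $\hat g$ preserves the restriction of $\Pi_\gamma$. Hence the vector $(\Pi_\gamma(\hat g_i))_i$ is stationary for the stochastic matrix
$$p_{ij}=\frac1{\Pi_\gamma(\hat g_i)}\int_{\hat g_i}\mathbb P_x(\bar X_\tau\in\hat g_j)\,\Pi_\gamma(dx).$$
The integrand is at least $\bar P(x,\hat g_j)$, which (4.2) bounds below once $t_2$ is large. It is bounded above by (4.3) and the tail of $\tau$. Since $|V-V_{ij}|\le2\epsilon$ on $g_i\times g_j$, we get $\gamma^2\log p_{ij}=-V_{ij}+O(\epsilon)$ for $i\ne j$.

By the Markov chain tree theorem [9, Chapter 6, Lemma 3.1], the stationary mass of $i$ is proportional to the sum, over spanning trees directed towards $i$, of the product of the transition probabilities along the edges. Therefore
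$$\gamma^2\log\Pi_\gamma(\hat g_i)=-\big(W_i-\min_jW_j\big)+O(\epsilon).\tag{4.4}$$

*Step D: general sets.* For the lower bound, use invariance to write $\Pi_\gamma(\hat O)=t_0^{-1}\sum_{t\le t_0}\Pi_\gamma P^t(\hat O)$. Restrict the starting state to $\hat g_i$ and apply (4.2) and (4.4).

For the upper bound, let $B'$ be the set of states with some pair in $B$. Kac's formula and (4.3) give
$$\Pi_\gamma(B')=\int_{\hat g}\mathbb E_x\sum_{j=1}^\tau\mathbf 1_{B'}(\bar X_j)\,\Pi_\gamma(dx)\le\gamma^{-3}\sum_i\Pi_\gamma(\hat g_i)\,e^{-(\min(V(\Omega_i,B),A)-2\epsilon)/\gamma^2}+e^{-A/\gamma^2}.$$
Apply (4.4), let $\gamma\to0$, and then let $\epsilon\to0$ and $A\to\infty$. ∎

By Lemma 4.3(a), $U$ is continuous and has compact sublevel sets. So if $U>0$ off the diagonal $\{u=v\}$, the stationary error tends to zero in probability for every $N$. If $U>0$ on the diagonal, it stays bounded away from zero for every $N$. In both cases a single 3DVAR particle determines the outcome.

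### 4.2 Exponentially Large Ensembles

The bound (4.1) is useless when $N$ is large. However, a slightly unusual observation can also collapse the ensemble, and this remains cheap for exponentially many particles.

**Assumption 4.4.** Assumption 3.1 holds with $\Lambda$ compact. The image $\psi(\Lambda)$ lies in $\Lambda$, and in the interior of $\Lambda$ unless $\Sigma_*=0$. The map $H\psi$ is not constant near any point of $\Lambda$. There are an open set $G\subset\mathcal X^2$, an integer $m$, and numbers $0<a<b$ and $\delta_0>0$ such that:

(i) for each $u\in\Lambda$ there is $\zeta(u)$ with $\frac12|\zeta(u)|_C^2<a$ for which the $T$-orbit of $(u,u+\zeta(u))$ meets $G$;

(ii) if a path starts in $G\cap(\Lambda\times\mathcal X)$, and any $m$ or fewer consecutive steps of it cost at most $b$, then $|v-u|\ge\delta_0$ at each of its points $(u,v)$.

Thus $G$ is a trap which one kick of cost $a$ can enter, and which costs more than $b$ to leave. Decreasing $\theta$ increases $J$, so inflation does not remove the trap.

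**Theorem 4.5.** *Let Assumption 4.4 hold. There is $\kappa>0$ such that, for small $\gamma$ and all $N\le e^{\kappa/\gamma^2}$, the OPF satisfies*
$$\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\mathbb P\Big(\min_n|v_k^{(n)}-u_k|<\kappa\Big)\le e^{-\kappa/\gamma^2}.$$

*Proof.* By compactness we may choose the kicks $\zeta(u)$ and a number $\epsilon_0>0$ with the following property. A path that starts within $\epsilon_0$ of $(u,u+\zeta(u))$, and has increments $|z_{j+1}-Tz_j|\le\epsilon_0$, lies in $G$ at a time $j(u)$ that is bounded on $\Lambda$.

Fix a small $\epsilon>0$, to be specified. By compactness again,
$$s=\min_{x\in\Lambda}\max_{|e|\le\epsilon}D(x,x+e)>0 .$$
Then fix $\epsilon'>0$ much smaller than $\epsilon$ and $s$. Constants $c$ do not depend on $\epsilon$ or $\epsilon'$. We choose $\kappa$ last, so small that the quiet steps used below have probability tending to one.

Decrease $\delta_0$ so that the event
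$$\mathcal A_k=\Big\{u_k\in\Lambda,\ \min_n|v_k^{(n)}-u_k|<\delta_0\Big\}$$
implies $\min_nD(z_k^{(n)})\le\delta-h$. Steps A to C lead from $\mathcal A_k$ into the trap. The signal noise in these steps is small enough to keep the signal in $\Lambda$.

*Step A: gathering the ensemble.* In an $\epsilon_1$-quiet step, with $\epsilon_1$ small, all chosen parents have misfit at most $\delta$. By Assumption 3.1 their children have misfit at most $\beta\delta+c\epsilon_1\le\delta-h$, so this situation persists. The largest error obeys $M_{j+1}\le\alpha M_j+c\epsilon_1$, and it is at most $c$ after the first step. Choose $\epsilon_1$ much smaller than $\epsilon'$. After boundedly many such steps, all particles are within $\epsilon'$ of the signal.

*Step B: marking one particle.* Let $u$ be the current signal, and put $x_1=\psi(u)$ and $x_2=\psi(x_1)$. Choose $e$ with $|e|\le\epsilon$ and $D(x_1,x_1+e)\ge s$.

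Require $|\xi|,|\rho|\le\epsilon'$. The smallest weight $w$ then satisfies $e^{-c\epsilon^2/\gamma^2}\le Nw\le1$. A particle of this weight has exactly one child with probability
$$Nw(1-w)^{N-1}\ge\tfrac13e^{-c\epsilon^2/\gamma^2}.$$
Require this event. Require also that this particle's $\zeta$ be within $\epsilon'$ of $e$, and that all the other $\zeta$'s be within $\epsilon'$ of zero. Together these events have probability at least $e^{-c\epsilon^2/\gamma^2}$.

Exactly one particle, which we call marked, is now within $c\epsilon'$ of $x_1+e$. The signal and all other particles are within $c\epsilon'$ of $x_1$.

*Step C: copying one kick.* In the next step require
$$|\xi|\le\epsilon',\qquad|\eta-H\psi(x_1+e)+H\psi(x_1)|\le\epsilon'.$$
Since $\Gamma_*>0$, this has probability at least $e^{-c\epsilon^2/\gamma^2}$. Now $|y-H\psi(v)|_S$ is at most $c\epsilon'$ for the marked particle and at least $s-c\epsilon'$ for the others. So all $N$ children choose the marked parent with probability at least $1-N^2e^{-s^2/4\gamma^2}$, which exceeds $\frac12$ if $\kappa<s^2/8$ and $\gamma$ is small.

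Independently, the marked particle's noise is within $\epsilon'$ of $\zeta(x_2)$ with probability at least $\frac12e^{-a/\gamma^2}$. Every child inherits this noise, so every pair is within $c\epsilon$ of $(x_2,x_2+\zeta(x_2))$. Take $c\epsilon\le\epsilon_0$. Boundedly many sufficiently quiet steps then bring all pairs into $G$.

*Step D: counting entries and exits.* Let $t_0$ bound the duration of Steps A to C. Call $k$ a *departure* if $\mathcal A_k$ holds and, at some time in $(k,k+t_0]$, all pairs lie in $G\cap(\Lambda\times\mathcal X)$. We have shown that
$$\mathbb P(k\text{ is a departure})\ge e^{-(a+c\epsilon^2)/\gamma^2}\,\mathbb P(\mathcal A_k).$$

Call $j$ *costly* if $\sum_{i=j}^{j+m-1}\max_nJ(\omega_i^{(n)})>b$. Suppose that $k$ and $k'>k+t_0$ are departures. Apply Assumption 4.4(ii) to the ancestral line of the particle closest to the signal at time $k'$. It shows that some time in $(k,k')$ is costly. Hence
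$$\#\{\text{departures}\le t\}\le(t_0+1)\big(1+\#\{\text{costly times}\le t\}\big).$$
Taking expectations and using Lemma 2.2(b) gives
$$\limsup_{t\to\infty}\frac1t\sum_{k=1}^t\mathbb P(\mathcal A_k)\le(t_0+1)N^m\epsilon^{-dm}\exp\Big(-\frac{(1-\epsilon)b-a-c\epsilon^2}{\gamma^2}\Big).$$
Choose $\epsilon$ so that the numerator is positive, and then $\kappa\le\delta_0$ small. Assumption 3.1(i) accounts for the times at which $u_k\notin\Lambda$. ∎

The hypotheses of Theorems 3.2 and 4.5 are compatible, and they allow the signal to be chaotic.

**Corollary 4.6.** *Let $H=\Gamma=I$, $\Sigma=r^2I$ and $\Sigma_*=0$. Let $\Lambda\ni u_0$ be a compact subset of the unit ball with $\psi(\Lambda)\subset\Lambda$. Suppose that $\psi$ is $C^1$ near $\Lambda$, and that its Jacobian has operator norm in $(0,1+r^2)$ on $\Lambda$. Then Assumption 3.1 holds.*

*If also $\psi_1\ge L$ on $\{x_1>2\}$, for a sufficiently large $L=L(r,\Gamma_*)$, then Assumption 4.4 holds for all $\theta\le1$. In that case the conclusions of Theorems 3.2 and 4.5 both hold for every small $\theta$.*

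*Proof.* Here $F=\psi/(1+r^2)$ and $D(u,v)=\sqrt{1+r^2}\,|F(v)-F(u)|$. There are $\alpha\in(0,1)$ and $\varrho>0$ such that $|F(v)-F(u)|\le\alpha|v-u|$ whenever $u\in\Lambda$ and $|v-u|\le\varrho$. Put $\delta=\sqrt{1+r^2}\,\alpha\varrho$.

If $u\in\Lambda$ and $D(u,v)\le\delta$, then $|F(v)-F(u)|\le\alpha\varrho$. So the contraction inequality holds for $|v-u|>\varrho$ as well. The two components of $T(u,v)$ are within $\alpha\varrho$ of each other, so $D(T(u,v))\le\alpha\delta$.

For the trap, take $G=\mathcal X\times\{v_1>2\}$, $\zeta(u)=(4,0,\dots,0)$, $m=\delta_0=1$, and any $b>a>\frac12|\zeta(u)|_C^2$. A step of cost at most $b$ from $G\cap(\Lambda\times\mathcal X)$ keeps $u$ in $\Lambda$. It ends with $v_1\ge L/(1+r^2)-1-c\sqrt b$, which exceeds $2$ for large $L$. ∎

## 5 Separation in a Well-Specified Model

We now remove the inflation and determine the required ensemble sizes in an example. As in [13], let $q^k(x,\cdot)$ be the law of the ensemble at time $k$, given the data, when all particles start at $x$.

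**Theorem 5.1.** *Let $N_*\ge2$ be an integer. There is a well-specified model on $\mathbb R^2$, with scalar observations and smooth, compactly supported $\psi$, whose Bayesian filter has long-time mean square error $O(\gamma^2)$. For this model there are constants $0<\kappa<\kappa'$ and $0<\lambda_1<\lambda_2$ such that the following hold.*

*(i) The GOPF is accurate for every fixed $N\ge N_*$.*

*(ii) For small $\gamma$, the GOPF with $N<N_*$ and the OPF with any $N\le e^{\kappa/\gamma^2}$ satisfy*
$$\liminf_{k\to\infty}\mathbb P\Big(\min_n|v_k^{(n)}-u_k|\ge1\Big)\ge1-e^{-\kappa/\gamma^2}.$$

*(iii) For small $\gamma$ and $N\ge e^{\kappa'/\gamma^2}$, the OPF satisfies $\limsup_k\mathbb E|v_k^{(n)}-u_k|^2\le c\gamma^2$ for each $n$.*

*(iv) Fix $N\ge2$ and let $\gamma\to0$ with $e^{\lambda_1/\gamma^2}\le k\le e^{\lambda_2/\gamma^2}$. Then $\sup_{x,x'}\mathbb E\,d_{\rm TV}\big(q^k(x,\cdot),q^k(x',\cdot)\big)$ tends to $0$ for the OPF and to $1$ for the GOPF.*

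Part (iii) concerns individual particles because the largest of exponentially many Gaussian errors need not be small.

### 5.1 The Model

Take $u_0=0$, $Hu=u_1$, $\Sigma=\Sigma_*=I$ and $\Gamma=\Gamma_*=\theta=1$. Then $S=2$, $K=(\frac12,0)^*$ and $C=\mathrm{diag}(\frac12,1)$.

Call $\psi(x)$ the *value* of $x$. If the signal has value $s$ and a parent has value $t$, then its child is located at
$$\big(\tfrac12(s_1+t_1),\ t_2\big)+\chi,\qquad\chi=K\rho+\zeta\sim\mathcal N(0,\gamma^2I).$$
We call the first term the child's *centre*.

Put $a_N=N/(N+1)$. Choose $w\in(1,\sqrt2)$ so that $b=w^2/2$ satisfies $a_{N_*-1}<b<a_{N_*}$. Choose $\frac12<\lambda_1<\lambda_2<\min(\frac23,b)$, and then a sufficiently small $\epsilon<1/(100N_*)$. Let
$$A_0=\{(6\epsilon,0)\},\qquad A_1=\{(1,0)\},\qquad A_2=[-105,105]\times[100-w,100+w].$$
Let $B_i$ be the closed $\epsilon$-neighbourhood of $A_i$. Let $\phi_i:\mathbb R^2\to[0,1]$ be smooth, supported in $B_i$ and equal to one near $A_i$. Define
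$$\psi=(\epsilon,0)\,\phi_0+(-200,100)\,\phi_1+(200,100)\,\phi_2 .$$

Without noise, the signal reaches the origin within two steps from anywhere, and stays there. While the signal is at the origin, 3DVAR sends $A_1$ into $A_2$ and maps $A_2$ into itself. The small bump at $A_0$ allows a particle to be marked, as in Section 4.2.

A point is *free* if it lies outside $B_1\cup B_2$. Its value then lies in $[0,\epsilon]\times\{0\}$. The range of $\psi$ consists of this short segment and the two segments from $0$ to $(\pm200,100)$. It is at distance more than $40$ from $A_2$ and more than $0.4$ from $A_1$. This has three consequences for the signal:

- after a step with $|\xi|\le3$, it is at distance more than $30$ from $B_2$;
- after a step with $|\xi|\le\epsilon/2$, it is free;
- after two such steps, it has value $0$.

In particular $\mathbb E|u_k|^2=O(\gamma^2)$ for $k\ge3$. The posterior mean has no larger mean square error than the estimator $0$, which proves the assertion about the Bayesian filter.

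### 5.2 Transitions

We use three sets of states. A state is

- *at rest* if the signal and all particles lie outside $B_0\cup B_1\cup B_2$;
- *locked* if neither the signal nor any particle lies in $B_2$, and some particle is free;
- *trapped* if all particles lie in $A_2$ and the signal is not in $B_2$.

A state at rest is locked. In this section *quiet* means $(\epsilon/2)$-quiet. Take $\kappa<\epsilon/8$ so small that a non-quiet step has exponentially small probability when $N\le e^{\kappa/\gamma^2}$.

We say that a transition has *exponent at most $x$* if its probability is at least $e^{-(x+c\epsilon)/\gamma^2}$. It has *exponent at least $x$* if its probability is at most $e^{-(x-c\epsilon)/\gamma^2}$. These bounds are to hold for small $\gamma$, uniformly in the starting state, with $c$ an absolute constant.

**Lemma 5.2.** *Let $N\le e^{\kappa/\gamma^2}$. Parts (a) to (c) hold for both filters.*

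*(a) A quiet step leads to rest from any locked state, and from any state in which the signal and some particle are free.*

*(b) Ceasing to be trapped in one step has exponent at least $b$. Passing from trapped to rest in two steps has exponent at most $b$.*

*(c) From any state, being trapped or at rest after two steps has exponent at most $0$.*

*(d) For the GOPF, ceasing to be locked in one step has exponent at least $a_N$. If $N<N_*$, passing from rest to trapped in two steps has exponent at most $a_N$.*

*(e) For the OPF, passing from rest to trapped in three steps has exponent at most $\frac12$.*

*Proof.* Call a step *regular* if $|\xi|$, $|\rho|$ and all $|\chi|$ are at most $3$, and every chosen parent has $|t_1-s_1|$ within $10$ of the smallest in the ensemble. By Gaussian tails and the argument for Lemma 2.2(c), a step is irregular with probability at most $N^2e^{-2/\gamma^2}$. This is negligible in all the bounds below. In a quiet step, the bounds $3$ and $10$ may be replaced by $\epsilon$.

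We first show that a regular step from a locked state puts no child in $B_2$. Write the values of the signal and of a chosen parent as
$$s=\sigma(-200,100)+(s',0),\qquad t=\tau(-200,100)+(t',0),$$
with $\sigma,\tau\in[0,1]$ and $s',t'\in[0,\epsilon]$. Comparison with a free particle gives $200|\tau-\sigma|\le200\sigma+11$, and so $100\tau\le200\sigma+6$. The child's centre is
$$\big(-100(\sigma+\tau)+\tfrac12(s'+t'),\ 100\tau\big).\tag{5.1}$$
A child in $B_2$ would require $100\tau\ge95$ and $100(\sigma+\tau)\le109$. Then $100\sigma\le14$, and hence $100\tau\le34$, a contradiction.

(a) In a locked state, $s$ and the centres (5.1) have first coordinate at most $\epsilon$. A quiet step therefore also avoids $B_0$ and $B_1$.

Now suppose that the signal and some particle are free. Then chosen parents have $|t_1|\le3\epsilon$. Every value satisfies $|t_2|\le|t_1|/2$, so the signal and all children land within $4\epsilon$ of the origin.

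(b) In a trapped state every centre lies in $[0,101]\times\{100\}$. In a regular step a child leaves $A_2$ only if $|\chi_2|>w$. This happens for some child with probability at most $2Ne^{-b/\gamma^2}$.

Conversely, require $|\xi|,|\rho|\le\epsilon/2$, and that the $\zeta$ received by particle 1 be within $\epsilon/2$ of $(0,w+2\epsilon)$. In either filter this $\zeta$ is $\mathcal N(0,\gamma^2C)$ given the data and the parents. So the event has exponent at most $b$. It makes the signal and particle 1 free, and (a) applies.

(c) Require $|\xi|,|\rho|\le\epsilon/2$, so that the signal becomes free, and condition on the parents. If the $\epsilon$-disc about every centre lies in $A_2$, then with probability tending to one the state becomes trapped and stays so for another step.

Otherwise some centre is within $10\epsilon$ of a point whose $\epsilon$-disc consists of free points. By Lemma 2.2(a), that child is free with probability at least $\frac12e^{-100\epsilon^2/\gamma^2}$, and (a) applies.

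(d) A regular step can end the lock only by putting all children in $B_1$. By (5.1), this requires $\chi_1^{(n)}\ge1-2\epsilon$ for every $n$. For the GOPF, the average of these variables is a centred Gaussian with variance
$$\gamma^2\Big(\frac12+\frac1{2N}\Big)=\frac{\gamma^2}{2a_N}.$$
This proves the first claim.

Below, $\approx$ means equality up to a small fixed tolerance. From rest, require
$$\xi\approx(a_N,0),\qquad\eta\approx a_N,\qquad\zeta^{(n)}\approx(1-a_N,0)\quad\text{for all }n.$$
The exponent is at most $a_N^2+N(1-a_N)^2=a_N$. All particles land near $A_1$ and have value $(-200,100)$, while the signal has value $0$. A quiet step now takes all particles close to $(-100,100)$, which is inside $A_2$.

(e) At rest the weights are equal, so particle 1 has exactly one child with probability at least $\frac13$. Require this, together with $\zeta^{(1)}\approx(6\epsilon,0)$, $\xi\approx0$, $\eta\approx0$ and $|\zeta^{(m)}|\le\epsilon/2$ for $m\ne1$. The exponent is at most $0$. Now one marked particle has value $(\epsilon,0)$, while the signal and all other particles have value $0$.

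In the next step require $\xi\approx(\frac12,0)$ and $\eta\approx\frac12$. For the marked particle require $\zeta\approx(\frac12(1-\epsilon),0)$. The exponent is at most $\frac18+\frac18+\frac14=\frac12$.

Since $y\approx1$, the marked particle outweighs each other particle by a factor of at least $e^{\epsilon/4\gamma^2}$. It is therefore the parent of every child with probability at least $1-N^2e^{-\epsilon/4\gamma^2}\ge\frac12$. All children land at one point near $A_1$, and the signal has value $0$. We finish as in (d). ∎

### 5.3 Accuracy and Forgetting

*Proof of Theorem 5.1.* We use an elementary inequality, in the spirit of Ellison's radius–coradius argument [8]. Suppose that a set $\mathsf A$ of states is left within $j$ steps with probability at most $p$ from each of its points. Suppose also that it is occupied after $j$ steps with probability at least $q$ from every state. Then
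$$\mathbb P(X_k\notin\mathsf A)\le(1-q)^{\lfloor k/j\rfloor}+p/q,\tag{5.2}$$
by iterating $\mathbb P(X_{k+j}\notin\mathsf A)\le(1-q)\mathbb P(X_k\notin\mathsf A)+p$. We take $\epsilon$ so small that the errors $c\epsilon$ do not affect the strict inequalities between $a_N$, $b$, $\lambda_1$ and $\lambda_2$.

*Part (i).* Let $\mathsf A$ be the locked states and $j=4$. By Lemma 5.2, entry has exponent at most $b$, and exit has exponent at least $a_N\ge a_{N_*}>b$. By (5.2) and Lemma 5.2(a), the long-time probability of not being at rest is exponentially small. The claim follows from
$$\max_n|v_{k+1}^{(n)}-u_{k+1}|\le c\,\mathbf 1\{X_k\text{ is not at rest}\}+\max_n|\chi_k^{(n)}-\xi_k| .$$

*Part (ii).* Let $\mathsf A$ be the trapped states and $j=5$. Exit has exponent at least $b$. Entry has exponent at most $a_N<b$ for the GOPF, and at most $\frac12<b$ for the OPF. By (5.2), the long-time probability of not being trapped is exponentially small. The signal is far from $B_2$ except with exponentially small probability. The claim follows after decreasing $\kappa$.

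*Part (iii).* We use the consistency theorem of [13, Section 6.2], which gives the following. Fix the data, start the OPF with i.i.d. particles from a law $\mu_0$, and suppose that the unnormalized weights lie in $[\vartheta,1]$ for $m$ steps. Then, for $|f|\le1$, the ensemble average of $f$ at time $m$ is within
$$N^{-1/2}\sum_{j=0}^m(2\vartheta^{-2})^j$$
in $L^2$ of $\mu_m(f)$, where $\mu_j$ is the exact filter started from $\mu_0$.

The exact filter satisfies $\mu_{j+1}\propto\mu_j\mathcal Q_{y_{j+1}}$, where
$$\mathcal Q_y(v,\cdot)=e^{-|y-\psi_1(v)|^2/4\gamma^2}\,\mathcal N\big(F(v)+Ky,\gamma^2C\big).$$
Let $Z$ be the complement of $B_0\cup B_1\cup B_2$, let $\lambda=\epsilon^2/64$, and suppose that $|y|\le\epsilon/4$. For each $v$, either $|\psi_1(v)|\ge\epsilon$, or the Gaussian is centred within $\epsilon$ of the origin. Hence, for small $\gamma$,
$$\mathcal Q_y(v,Z^c)\le e^{-4\lambda/\gamma^2}\quad\text{and}\quad\mathcal Q_y(v,Z)\ge e^{-c/\gamma^2}\quad\text{for all }v,$$
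$$\mathcal Q_y(v,Z)\ge\tfrac12e^{-\lambda/\gamma^2}\quad\text{for }v\in Z .$$
For such data the odds $o_j=\mu_j(Z^c)/\mu_j(Z)$ obey
$$o_1\le e^{c/\gamma^2},\qquad o_{j+1}\le2e^{-3\lambda/\gamma^2}(1+o_j).$$
So $\mu_m(Z^c)\le6e^{-3\lambda/\gamma^2}$ for some $m$ independent of $\gamma$ and $\mu_0$.

For $k\ge m+3$, except with exponentially small probability, $\psi(u_k)=0$ and $|y_j|\le\epsilon/4$ for $k-m<j\le k+1$. Condition on such a signal and data. The particles at time $k-m$ are conditionally i.i.d. from the weighted proposals of the preceding step, which we take as $\mu_0$. Apply the consistency bound with $\vartheta=e^{-c/\gamma^2}$. If $\kappa'$ is large, the expected fraction of particles outside $Z$ at time $k$ is at most $7e^{-3\lambda/\gamma^2}$.

At the next step the unnormalized weights are at most $1$ everywhere and at least $e^{-\lambda/\gamma^2}$ on $Z$. Weighting therefore multiplies that fraction by at most $e^{\lambda/\gamma^2}$. So, except with exponentially small probability, particle $n$ has a parent of value $0$, and its error at time $k+1$ is $\chi-\xi$. In all cases the error differs from $\chi-\xi$ by a bounded amount. This proves (iii).

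*Part (iv).* For the OPF, entry into the trapped states has exponent at most $\frac12<\lambda_1$. By (5.2), the state at time $k-1$ is trapped with probability tending to one, uniformly in the initial condition. Given the data, all ensembles contained in $A_2$ have the same transition law, because $\psi$ is constant there. So the total variation distance at time $k$ is at most the sum of the two conditional probabilities that some particle lies outside $A_2$ at time $k-1$. Its expectation tends to zero.

For the GOPF, take $x=0$ and $x'=(0,100)$. The first run starts locked and the second trapped. Since $\lambda_2<\min(a_N,b)$, Lemma 5.2 and a union bound show that both remain so up to time $e^{\lambda_2/\gamma^2}$, with probability tending to one. The event that all particles lie in $A_2$ therefore separates the two laws, and the expected total variation distance tends to one. ∎

**Remark 5.3.** In this model, extra particles raise the exponent for losing the signal from $\frac12$ to $N/(N+1)$ for the GOPF, up to $O(\epsilon)$, and do not raise it for the OPF. This accounts for both the better accuracy and the slower forgetting of the GOPF. The exponent stays bounded because the data noise moves all particles together. That shared noise is what the inflation in Theorem 3.2 controls.
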